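# A short proof of Chervonenkis's theorem on infinite VC-dimension systems

Claude

*Autonomous unpublished manuscript*

## Preliminary

Let $(X,R,P)$ be a probability space and $S$ a nonempty system of measurable sets. For a finite sequence $u=(x_1,\dots,x_l)$ of points of $X$, let $\Delta^S(u)$ be the number of different sets $\{i: x_i\in A\}$, $A\in S$. The sequence is *shattered* if $\Delta^S(u)=2^l$. In particular, the empty sequence $\varnothing$ is shattered.

Let $X_l=(x_1,\dots,x_l)$ be an independent sample from $P$. We assume throughout that $\Delta^S$ is measurable on $X^l$ for every $l$, and put

$$H(S,l)=E\log\Delta^S(X_l),$$

with logarithms to base 2. By [1], the ratio $H(S,l)/l$ tends to a limit $c\in[0,1]$.

Chervonenkis [2,3] proved that $c$ is the measure of a set on which almost every sample is shattered. The result also appears in [4] as the theorem on partial nonfalsifiability. Talagrand [5,6] characterized the failure of uniform convergence by the existence of such a set of positive measure.

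The proof in [2] follows the limit entropies of subsystems of $S$ along a random restriction process, and estimates the Shannon entropies of two auxiliary binary processes. Here we give a proof that needs none of these objects. It consists of one count and one union bound, and the set is constructed without randomization. (This comparison is with [2]; we have not examined the proofs in [3–6].)

We keep from [2] the idea of finding the set as a decreasing intersection of sets of measure at least $c$. Lemma 1 is due to Pajor [7], and its usual proof is included. Lemma 2 uses the "fingerprint and container" idea of Kleitman and Winston [8], with the fingerprint bounded by a falling rank, as in Littlestone's mistake bound [9]. The pruning process imitates the familiar passage from a graph to a subgraph of large minimum degree.

Beyond basic measure theory, the proof of the Main Assertion quotes only Hoeffding's inequality [10]: a binomial variable with at most $l$ trials and success probability $p$ exceeds $(p+\varepsilon)l$ with probability at most $e^{-2\varepsilon^2l}$, for every $\varepsilon>0$.

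## Main Assertion

For a measurable set $T$, let $X_l(T)$ be the subsequence formed by the elements of $X_l$ that lie in $T$.

**Theorem (Chervonenkis).** *Let $\Delta^S$ be measurable and $H(S,l)/l\to c>0$. Then there is a measurable set $T$ with $P(T)=c$ such that*

$$\text{for every } l,\ X_l(T)\text{ is shattered with probability }1. \tag{1}$$

*No measurable set with property (1) has measure greater than $c$.*

The last statement is immediate. Under (1), $\log\Delta^S(X_l)$ is almost surely at least the length of $X_l(T)$, so $H(S,l)\ge lP(T)$. It therefore suffices to find a set with property (1) and $P(T)\ge c$.

## Some additional definitions

We write $uw$ for the sequence $u$ followed by the sequence $w$, and call $uw$ a *continuation* of $u$. Here $w$ may be empty. For $I\subseteq\{1,\dots,l\}$, we write $x_I$ for the subsequence of $X_l$ with indices in $I$.

Call a family $G$ of finite sequences *hereditary* if it is closed under permuting and deleting elements and each $G\cap X^k$ is measurable in the product sigma-algebra. The *extension set* of a sequence $u$ is

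$$G(u)=\{x\in X:\ ux\in G\}.$$

For hereditary $G$, this set is measurable, and $P(G(u))$ is a measurable function of $u$ by Fubini's theorem. Also $G(u)$ does not depend on the order of the elements of $u$, and

$$G(v)\subseteq G(u)\quad\text{whenever } u \text{ is a subsequence of } v. \tag{2}$$

## Pruning process

Let $G_0$ be the family of all shattered sequences. We repeatedly remove the sequences that have too few extensions:

$$G_r=\{u\in G_{r-1}:\ P(G_{r-1}(u))\ge c-1/r\}\quad(r\ge1),\qquad G=\bigcap_{r=0}^\infty G_r .$$

The family $G_0$ is hereditary. By induction and the properties just listed, so is every $G_r$, and hence so is $G$. Since the sets $G_r(u)$ decrease to $G(u)$,

$$P(G(u))\ge c\quad\text{for all } u\in G. \tag{3}$$

Lemma 2 will show that $\varnothing\in G$. Granting this for the moment, put $u_0=\varnothing$. For $n\ge1$, choose a continuation $u_n\in G$ of $u_{n-1}$ whose extension set is nearly as small as possible:

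$$P(G(u_n))\le \inf\{P(G(v)):\ v\in G \text{ is a continuation of } u_{n-1}\}+1/n. \tag{4}$$

The required set is

$$T=\bigcap_{n=1}^\infty G(u_n).$$

By (2) the sets $G(u_n)$ decrease, so (3) gives $P(T)\ge c$. Property (1) will be checked in Lemma 3.

## The proof

**Lemma 1 (Pajor).** *$\Delta^S(X_l)$ is at most the number of sets $I\subseteq\{1,\dots,l\}$ for which $x_I$ is shattered.*

Fix $X_l$ and use induction on $\Delta^S(X_l)$, for all nonempty systems $S$ at once. If this number is 1, take $I=\varnothing$.

Otherwise some $x_i$ divides $S$ into two nonempty systems, the sets that contain $x_i$ and the sets that do not. Their values of $\Delta$ add up to $\Delta^S(X_l)$. If either system shatters $x_I$, then $i\notin I$ and $S$ shatters $x_I$. If both do, then $S$ also shatters $x_{I\cup\{i\}}$. So the number of sets $I$ for $S$ is at least the sum of the numbers for the two systems, to which the induction hypothesis applies. ∎

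**Lemma 2.** *$\varnothing\in G$.*

Suppose that $\varnothing\notin G_m$ for some $m\ge1$. Given $X_l$, consider the pairs $(J,r)$ with $J\subseteq\{1,\dots,l\}$, $|J|\le m$ and $1\le r\le m$. There are at most $M=m(l+1)^m$ of them. Put

$$C(J,r)=\{i\notin J:\ x_i\in G_{r-1}(x_J)\},$$

and call the pair *small* if $P(G_{r-1}(x_J))<c-1/m$. We claim that whenever $x_I$ is shattered,

$$J\subseteq I\subseteq J\cup C(J,r)\quad\text{for some small pair }(J,r).$$

Take the least $r\ge0$ for which there is a set $J\subseteq I$ with $|J|\le m-r$ and $x_J\notin G_r$, and fix such a $J$. The value $r=m$ qualifies, with $J=\varnothing$. The value $r=0$ does not, because $x_I$ is shattered. So $1\le r\le m$, and by minimality $x_K\in G_{r-1}$ for every $K\subseteq I$ with $|K|\le m-r+1$.

- Taking $K=J$ shows that $x_J$ was removed exactly at step $r$. Thus $P(G_{r-1}(x_J))<c-1/r\le c-1/m$, and the pair is small.
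- Taking $K=J\cup\{i\}$ shows that every $i\in I\setminus J$ lies in $C(J,r)$.

This proves the claim. In particular a small pair exists (take $I=\varnothing$), and so $c>1/m$.

Let $N$ be the largest value of $|C(J,r)|$ over small pairs. The claim and Lemma 1 give

$$\Delta^S(X_l)\le M\,2^N. \tag{5}$$

Now fix a pair $(J,r)$ and condition on $x_J$. This determines whether the pair is small, and makes $|C(J,r)|$ binomial with at most $l$ trials and success probability $P(G_{r-1}(x_J))$. Apply Hoeffding's inequality with $\varepsilon=1/(2m)$ and sum over the pairs:

$$\Pr\{N>(c-\varepsilon)l\}\le Me^{-2\varepsilon^2l}. \tag{6}$$

Since always $N\le l$, (5) and (6) yield

$$H(S,l)\le \log M+(c-\varepsilon)l+lMe^{-2\varepsilon^2l}=(c-\varepsilon)l+o(l).$$

This contradicts $H(S,l)/l\to c$. ∎

**Lemma 3.** *The set $T$ has property (1).*

Fix $n\ge1$, and let $v\in G$ be any continuation of $u_n$. Both $T$ and $G(v)$ lie in $G(u_n)$, and $v$ is also a continuation of $u_{n-1}$. Hence (4) gives

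$$P(T\setminus G(v))\le P(G(u_n))-P(G(v))\le 1/n. \tag{7}$$

Append to $u_n$, one at a time, the sample points that fall in $T$. This produces the sequences $v_i=u_nX_i(T)$, $0\le i\le l$, starting from $v_0=u_n\in G$.

If $v_{i-1}\in G$ and $v_i\notin G$, then $x_i\in T\setminus G(v_{i-1})$. Since $x_i$ is independent of $v_{i-1}$, (7) shows that this event has probability at most $1/n$. Therefore $v_l\in G$ with probability at least $1-l/n$. In that case $v_l$ is shattered, and so is its subsequence $X_l(T)$. Thus

$$\Pr\{X_l(T)\text{ is not shattered}\}\le l/n .$$

The left side does not depend on $n$, so it is zero. ∎

Lemma 2 justifies the construction of $T$, which has $P(T)\ge c$, and Lemma 3 gives (1). The Main Assertion is proved.

**Remark 1.** The same estimates show that $l^{-1}\log\Delta^S(X_l)\to c$ with probability 1, a consequence noted in [2]. The lower limit is at least $c$ by (1) and the strong law of large numbers (trivially so if $c=0$).

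For the upper limit, run the pruning process with any $t>c$ in place of $c$. If $\varnothing$ survived, the construction and Lemma 3 would give a set with property (1) and measure at least $t$, which is impossible. So $\varnothing\notin G_m$ for some $m$, and (5) and (6) hold with $t$ in place of $c$. The bound in (6) is summable in $l$, so by the Borel–Cantelli lemma the upper limit is almost surely at most $t$. Now let $t$ decrease to $c$ along a sequence.

**Remark 2.** It is enough that $\Delta^S$ be measurable for the completed product measures. In that case choose product-measurable null sets $Z_k\subseteq X^k$, $k\ge1$, such that $(G_0\cap X^k)\setminus Z_k$ is product-measurable. Before pruning, discard from $G_0$ every sequence that has a rearranged subsequence in some $Z_k$. The remaining family is hereditary. With probability 1 no subsequence of $X_l$ has been discarded, so (5) holds almost surely, and the rest of the proof is unchanged.

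## Literature

1. Vapnik, V.N. and Chervonenkis, A.Ya. (1971), "On the uniform convergence of relative frequencies of events to their probabilities", Theory Probab. Appl., Vol. 16, 2, pp. 264–280.

2. Chervonenkis, A.Ya. (1999), "Some properties of infinite VC-dimension systems", Technical Report CLRC-TR-01-04, Royal Holloway, University of London.

3. Chervonenkis, A.Ya. (2012), "On some properties of classes of events for which the conditions for the uniform convergence of the relative frequencies to probabilities fail to hold", Izvestiya: Mathematics, Vol. 76, 6, pp. 1271–1285.

4. Vapnik, V.N. (1998), *Statistical Learning Theory*, Wiley.

5. Talagrand, M. (1987), "The Glivenko–Cantelli problem", Ann. Probab., Vol. 15, pp. 837–870.

6. Talagrand, M. (1996), "The Glivenko–Cantelli problem, ten years later", J. Theoret. Probab., Vol. 9, pp. 371–384.

7. Pajor, A. (1985), *Sous-espaces $\ell_1^n$ des espaces de Banach*, Travaux en Cours 16, Hermann.

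8. Kleitman, D.J. and Winston, K.J. (1982), "On the number of graphs without 4-cycles", Discrete Math., Vol. 41, pp. 167–172.

9. Littlestone, N. (1988), "Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm", Machine Learning, Vol. 2, pp. 285–318.

10. Hoeffding, W. (1963), "Probability inequalities for sums of bounded random variables", J. Amer. Statist. Assoc., Vol. 58, pp. 13–30.
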